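# A Short Convergence Proof for an Inexact QP-based Method for Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global and local convergence theorems for Kanzow's inexact QP-based method for nonlinear complementarity problems. For a continuous forcing function and subproblem tolerances tending to zero, every accumulation point is a KKT point of the merit problem. If an accumulation point is an R-regular solution, the whole sequence converges to it. The rate is superlinear or quadratic under the original conditions on the tolerances, the forcing function and the Jacobian. Both theorems follow from one inequality, which compares the computed step directly with an arbitrary feasible point. The exact solutions of the subproblems play no part in either proof.

**Key words.** Complementarity problems, Fischer function, inexact quadratic subproblems, global convergence, quadratic convergence.

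## 1 Introduction

Consider an open set $X\supseteq\mathbb R^n_+$ and a continuously differentiable map $F:X\to\mathbb R^n$. The *nonlinear complementarity problem* NCP($F$) asks for a point $x$ with
$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0 .$$
The Fischer function [7],
$$\varphi(p):=\|p\|-p_1-p_2\qquad(p\in\mathbb R^2),$$
vanishes exactly when $p\ge0$ and $p_1p_2=0$. Put
$$\Phi_i(x):=\varphi(x_i,F_i(x)),\qquad \Psi(x):=\tfrac12\|\Phi(x)\|^2 .$$
The solutions of NCP($F$) are then the zeros of $\Phi$, and one may look for them by solving
$$\min\ \Psi(x)\quad\text{s.t.}\quad x\ge0. \tag{1}$$

Kanzow [12] proposed a feasible method for (1) which solves one regularized quadratic program inexactly at each iteration. He proved a global convergence theorem [12, Theorem 3.7] and a local one [12, Theorem 3.13]. His proofs pass through the exact solution of each subproblem. That solution is analyzed by adapting several arguments of Facchinei, Fischer, Kanzow and Peng [5], and the conclusions are transferred to the computed step by a uniform error bound of Gabriel and Pang [10]. Convergence of the whole sequence uses a lemma of Moré and Sorensen [15], and acceptance of the full step uses a result of Facchinei and Soares [6].

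We prove both theorems without any of these results. Lemma 3.2 compares the computed point $x^k+d^k$ with an arbitrary $z\ge0$. The choice $z=x^k$ gives well-definedness and global convergence. The choice $z=x^*$ gives a single estimate from which all four assertions of the local theorem follow. We also prove the required properties of $\Phi$ and $\Psi$, so neither semismoothness theory nor a nonsingularity theorem is quoted.

One hypothesis must be made explicit. The regularization in [12] is governed by a *forcing function*. Its continuity is used in the proofs there but is not part of its definition, and Example 3.6 shows that both theorems fail if nothing of this kind is assumed. Our statements cover all continuous forcing functions and record the weaker properties that suffice. They apply to the same algorithm, and no other hypothesis is added.

The ingredients have precedents. Shifting an approximate solution by its residual is the device behind Pang's error bound [17], and it is familiar from inexact proximal Newton methods [16]. Testing a subproblem with the step to a solution is standard for constrained Levenberg–Marquardt methods; see Kanzow, Yamashita and Fukushima [13]. Inexact versions of those methods are analyzed under error bound conditions in [1, 14] for smooth equations and, locally, in [4] for nonsmooth ones; see also the survey [9]. Those analyses allow nonisolated solutions, which we do not treat, but they concern other algorithms and hypotheses. Our contribution is the direct proof of the theorems in [12] obtained by combining the two devices.

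Section 2 treats $\Phi$ and $\Psi$. Section 3 states the method and proves the two theorems. Section 4 notes that the same proof works under a condition weaker than R-regularity.

Regarding notation, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $I$ is the identity matrix. Inequalities and minima of vectors are componentwise. The submatrix of $J$ with rows in $\alpha$ and columns in $\beta$ is $J_{\alpha\beta}$, and an empty determinant equals $1$.

## 2 Mathematical Background

The facts in this section are known [6, 8, 11]. We include short proofs.

Clarke's generalized Jacobian $\partial\Phi(x)$ is the convex hull of all limits of Jacobians $\Phi'(x^j)$, where $x^j\to x$ through points of differentiability. It is nonempty because $\Phi$ is locally Lipschitz [2]. We work with a more explicit set. For $p\in\mathbb R^2$, let
$$D(p):=\{v-(1,1)^T\mid \|v\|\le1,\ v^Tp=\|p\|\}.$$
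Then $D(p)=\{\nabla\varphi(p)\}$ if $p\neq0$, and in all cases
$$\xi\in D(p)\quad\Longrightarrow\quad \xi\in[-2,0]^2,\quad \xi\ne0,\quad \xi^Tp=\varphi(p). \tag{2}$$
Let $\mathcal H(x)$ be the set of matrices
$$H=\operatorname{diag}(a)+\operatorname{diag}(b)F'(x)\quad\text{with}\quad (a_i,b_i)^T\in D(x_i,F_i(x))\ \text{ for all } i. \tag{3}$$
By its definition, $\mathcal H$ is convex-valued and locally bounded, and its graph is closed in $X\times\mathbb R^{n\times n}$.

**Proposition 2.1** *For every $x\in X$ we have $\partial\Phi(x)\subseteq\mathcal H(x)$. The function $\Psi$ is continuously differentiable, and $\nabla\Psi(x)=H^T\Phi(x)$ for all $H\in\mathcal H(x)$.*

**Proof.** By convexity and closedness, the inclusion follows once we show that $\Phi'(x)\in\mathcal H(x)$ whenever $\Phi'(x)$ exists. For a row with $(x_i,F_i(x))\ne0$, this is the chain rule. For any other row, the function
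$$y\mapsto\|(y_i,F_i(y))\|=\Phi_i(y)+y_i+F_i(y)$$
is differentiable and minimal at $x$. Its derivative there vanishes, so the row has the form (3) with $v=0$.

Since $\varphi(p)=O(\|p\|)$ and $\nabla\varphi$ is bounded off the origin, $\frac12\varphi^2$ is continuously differentiable on $\mathbb R^2$. Its gradient at $p$ is $\varphi(p)\xi$ for any $\xi\in D(p)$. The chain rule gives the formula for $\nabla\Psi$. □

For a solution $x^*$ of NCP($F$), put $J:=F'(x^*)$ and
$$\alpha:=\{i\mid x_i^*>0\},\qquad \beta:=\{i\mid x^*_i=F_i(x^*)=0\},\qquad\gamma:=\{i\mid F_i(x^*)>0\}.$$
The solution is *R-regular* [18] if $J_{\alpha\alpha}$ is nonsingular and all principal minors of
$$S:=J_{\beta\beta}-J_{\beta\alpha}J_{\alpha\alpha}^{-1}J_{\alpha\beta}$$
are positive.

**Proposition 2.2** *Let $x^*$ solve NCP($F$).*

*(a) As $x\to x^*$, uniformly in $H\in\mathcal H(x)$,*
$$\|\Phi(x)-H(x-x^*)\|=o(\|x-x^*\|).$$
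*The left-hand side is $O(\|x-x^*\|^2)$ if $F'$ is Lipschitz near $x^*$.*

*(b) If $x^*$ is R-regular, there are $c,L>0$ and an open ball $U\subseteq X$ centered at $x^*$ such that, for all $x\in U$, $H\in\mathcal H(x)$ and $u\in\mathbb R^n$,*
$$c\|u\|\le\|Hu\|\le L\|u\|,\qquad c\|x-x^*\|\le\|\Phi(x)\|\le L\|x-x^*\|. \tag{4}$$

**Proof.** (a) Fix $i$ and write $p=(x_i,F_i(x))^T$, $p^*=(x_i^*,F_i(x^*))^T$ and $\xi=(a_i,b_i)^T$. The $i$th component of $\Phi(x)-H(x-x^*)$ is
$$\big[\varphi(p)-\xi^T(p-p^*)\big]+b_i\big[F_i(x)-F_i(x^*)-F_i'(x)(x-x^*)\big].$$
If $p^*=0$, the first bracket is zero by (2). If $p^*\neq0$, then $\varphi$ is smooth near $p^*$, with $\varphi(p^*)=0$ and $\xi=\nabla\varphi(p)$. The first bracket is then $O(\|p-p^*\|^2)=O(\|x-x^*\|^2)$ by Taylor's theorem. The second bracket is $o(\|x-x^*\|)$, and it is $O(\|x-x^*\|^2)$ if $F'$ is Lipschitz near $x^*$. Since $|b_i|\le2$, the claim follows.

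(b) Let $H\in\mathcal H(x^*)$. We use a principal minor expansion of the kind standard in P-matrix theory [3]. Since $a,b\le0$, multilinearity in the rows gives
$$\det(-H)=\sum_{N\subseteq\{1,\dots,n\}}\Big(\prod_{i\notin N}|a_i|\prod_{i\in N}|b_i|\Big)\det J_{NN}.$$
We have $a_i=0$ on $\alpha$ and $b_i=0$ on $\gamma$, so only sets $N=\alpha\cup\delta$ with $\delta\subseteq\beta$ contribute. For these, Schur's formula gives $\det J_{NN}=\det J_{\alpha\alpha}\det S_{\delta\delta}$, so the minors are nonzero and have a common sign. By (2), the coefficient belonging to $N=\{i\mid b_i\neq0\}$ is positive. Hence $H$ is nonsingular.

If the first lower bound in (4) failed for all $c$ and $U$, there would be $x^j\to x^*$, $H_j\in\mathcal H(x^j)$ and unit vectors $u^j$ with $H_ju^j\to0$. A subsequence of $\{H_j\}$ would then converge to a singular element of $\mathcal H(x^*)$, which is impossible. The first upper bound is the local boundedness of $\mathcal H$. The bounds on $\|\Phi(x)\|$ follow from these two and (a), after halving $c$, doubling $L$ and shrinking $U$. □

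## 3 Inexact QP-based Algorithm

### 3.1 Statement of Algorithm

A *forcing function* is a map $\rho:\mathbb R\to\mathbb R_+$ which vanishes at $0$ and nowhere else. Given an iterate $x^k\geq0$ and any $H_k\in\partial\Phi(x^k)$, put
$$g^k:=\nabla\Psi(x^k),\qquad\rho_k:=\rho(\Psi(x^k)),\qquad M_k:=H_k^TH_k+\rho_kI.$$
The subproblem at $x^k$ is
$$\min\ (g^k)^Td+\tfrac12d^TM_kd\quad\text{s.t.}\quad x^k+d\ge0. \tag{5}$$
Its KKT conditions read $\min\{x^k+d,\ g^k+M_kd\}=0$. Likewise, $x$ is a KKT point of (1) exactly when $\min\{x,\nabla\Psi(x)\}=0$.

The following is Algorithm 3.2 of [12]. The vector written there as $M_ks^k+q^k$ equals $g^k+M_kd^k$.

**Algorithm 3.1**

(S.0) Fix $x^0\ge0$ and $\sigma,\lambda\in(0,1)$. Put $k:=0$.

(S.1) Stop if $x^k$ is a KKT point of (1).

(S.2) Select $H_k\in\partial\Phi(x^k)$ and $\varepsilon_k\ge0$, and find $d^k$ with
$$(g^k)^Td^k<0,\qquad x^k+d^k\ge0,\qquad\|\min\{x^k+d^k,\ g^k+M_kd^k\}\|\le\varepsilon_k .$$

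(S.3) Let $t_k$ be the largest $t\in\{1,\lambda,\lambda^2,\dots\}$ with
$$\Psi(x^k+td^k)\le(1-\sigma t^2)\Psi(x^k).$$

(S.4) Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to (S.1).

All iterates are nonnegative, and $\{\Psi(x^k)\}$ decreases. If the method does not stop at $x^k$, then $\Psi(x^k)>0$, so $\rho_k>0$ and $M_k$ is positive definite.

The analysis rests on the next lemma. Its proof is Pang's argument [17], with an arbitrary feasible point in place of the exact solution.

**Lemma 3.2** *Let $x\ge0$ and $g,d\in\mathbb R^n$. Let $M\in\mathbb R^{n\times n}$ and $\mu>0$ satisfy $u^TMu\ge\mu\|u\|^2$ for all $u$, and put $r:=\min\{x+d,\ g+Md\}$.*

*(a) For every $z\ge0$,*
$$\|x+d-z\|\le\|r\|+\frac{\|g+M(z-x)\|+\|M-I\|\,\|r\|}{\mu}.$$

*(b) If $r=0$ and $g^Td\ge0$, then $\min\{x,g\}=0$.*

**Proof.** The vectors $s:=x+d-r$ and $w:=g+Md-r$ satisfy $\min\{s,w\}=0$, so they are nonnegative and orthogonal. For $u:=s-z$ we therefore have $u^Tw=-z^Tw\le0$. Since $w=Mu+g+M(z-x)+(M-I)r$, this gives
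$$\mu\|u\|^2\le u^TMu\le-u^T\big[g+M(z-x)+(M-I)r\big]. \tag{6}$$
Part (a) follows from the Cauchy–Schwarz inequality and $x+d-z=u+r$.

For (b), take $z=x$. Then $u=d$, and (6) reads $\mu\|d\|^2\le-g^Td\le0$. Thus $d=0$ and $\min\{x,g\}=r=0$. □

**Proposition 3.3** *Algorithm 3.1 is well-defined.*

**Proof.** Suppose $x^k$ is not a KKT point of (1). The minimizer $d$ of the strictly convex problem (5) is feasible and has residual zero, and $(g^k)^Td<0$ by Lemma 3.2 (b). So (S.2) can be carried out. For any $d^k$ admitted by (S.2),
$$\Psi(x^k+td^k)-(1-\sigma t^2)\Psi(x^k)=t\,(g^k)^Td^k+o(t)$$
is negative for small $t>0$. So (S.3) terminates. □

As in [12], we assume from now on that the algorithm generates an infinite sequence $\{x^k\}$.

### 3.2 Global Convergence

**Theorem 3.4** *Suppose that $\varepsilon_k\to0$ and that $\rho$ is continuous, or merely that $\rho$ and $1/\rho$ are locally bounded on $(0,\infty)$. Then each accumulation point $x^*$ of $\{x^k\}$ is a KKT point of (1).*

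**Proof.** By monotonicity, $\Psi(x^k)\to\Psi(x^*)$. If $\Psi(x^*)=0$, then $\nabla\Psi(x^*)=0$ and we are done. So let $\Psi(x^*)>0$. Then $\mu\le\rho_k\le1/\mu$ for some $\mu>0$ and all $k$, and (S.3) gives
$$\sigma t_k^2\le1-\Psi(x^{k+1})/\Psi(x^k)\to0 .$$

Along a subsequence with $x^k\to x^*$, we have $g^k\to g:=\nabla\Psi(x^*)$, and the matrices $M_k$ are bounded and satisfy $u^TM_ku\ge\mu\|u\|^2$. Lemma 3.2 (a) with $z=x^k$ shows that the $d^k$ are bounded along this subsequence. Refine it so that $d^k\to d$ and $M_k\to M$. Then $u^TMu\ge\mu\|u\|^2$ for all $u$, and (S.2) gives in the limit
$$\min\{x^*+d,\ g+Md\}=0 .$$

For large $k$, the stepsize $t_k/\lambda$ was tried and rejected in (S.3). By the mean value theorem, there is a point $y^k$ between $x^k$ and $x^k+(t_k/\lambda)d^k$ with
$$\nabla\Psi(y^k)^Td^k>-\sigma(t_k/\lambda)\Psi(x^k).$$
Along the subsequence $y^k\to x^*$, so $g^Td\ge0$. Lemma 3.2 (b) now yields $\min\{x^*,\nabla\Psi(x^*)\}=0$. □

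### 3.3 Rate of Convergence

**Theorem 3.5** *Suppose that $\varepsilon_k\to0$ and that an R-regular solution $x^*$ of NCP($F$) is an accumulation point of $\{x^k\}$.*

*(a) The whole sequence converges to $x^*$.*

*(b) If $\varepsilon_k=o(\|\Phi(x^k)\|)$ and $\rho$ is continuous at $0$, then $t_k=1$ for all large $k$.*

*(c) Under the hypotheses of (b), the convergence is Q-superlinear.*

*(d) If $\varepsilon_k=O(\|\Phi(x^k)\|^2)$, $\rho(\tau)=O(\sqrt\tau)$ as $\tau\downarrow0$, and $F'$ is Lipschitz near $x^*$, then the convergence is Q-quadratic.*

In [12, Theorem 3.13], the condition $\varepsilon_k=o(\|\Phi(x^k)\|)$ is assumed throughout. It implies $\varepsilon_k\to0$ because $\{\|\Phi(x^k)\|\}$ decreases. Part (d) is stated there under the stronger condition $\rho(\tau)=O(\tau)$.

**Proof.** Take $c,L,U$ from Proposition 2.2 (b), and put
$$e_k:=\|x^k-x^*\|,\qquad R^k:=\Phi(x^k)-H_k(x^k-x^*),\qquad K:=\{k\mid x^k\in U\}.$$
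Since $g^k=H_k^T\Phi(x^k)$, we have
$$g^k+M_k(x^*-x^k)=H_k^TR^k-\rho_k(x^k-x^*).$$
For $k\in K$, apply Lemma 3.2 (a) with $z=x^*$ and $\mu=c^2+\rho_k$. As $\|H_k^T\|\le L$ and $\|M_k-I\|\le L^2+1+\rho_k$, we obtain
$$\|x^k+d^k-x^*\|\le C\big(\|R^k\|+\varepsilon_k\big)+\frac{\rho_k}{c^2+\rho_k}\,e_k\qquad(k\in K), \tag{7}$$
where $C:=2+(L^2+1)/c^2$.

(a) The set $K$ is infinite, and $\Psi(x^k)\to\Psi(x^*)=0$ by monotonicity. As $k\to\infty$ in $K$, (4) gives $e_k\to0$. Hence $R^k\to0$, and (7) gives $x^k+d^k\to x^*$ along $K$. The point $x^{k+1}$ lies between $x^k$ and $x^k+d^k$, so $k+1\in K$ for all large $k\in K$. Therefore $K$ contains all large integers, and $e_k\to0$.

(b) We have $\|R^k\|=o(e_k)$ by Proposition 2.2 (a), $\varepsilon_k=o(e_k)$ by (4), and $\rho_k\to0$. So (7) becomes
$$\|x^k+d^k-x^*\|=o(e_k). \tag{8}$$
Using (4) twice, we get, for large $k$,
$$\|\Phi(x^k+d^k)\|\le L\|x^k+d^k-x^*\|=o(e_k)=o(\|\Phi(x^k)\|).$$
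Thus $\Psi(x^k+d^k)\le(1-\sigma)\Psi(x^k)$ eventually, which means $t_k=1$.

(c) By (b), the left-hand side of (8) equals $e_{k+1}$ for large $k$.

(d) These hypotheses imply $\varepsilon_k=o(\|\Phi(x^k)\|)$ and $\rho_k\to0$, so again $t_k=1$ for large $k$. By Proposition 2.2 (a) and (4), we have $\|R^k\|=O(e_k^2)$, $\varepsilon_k=O(e_k^2)$ and $\rho_k=O(e_k)$. Hence (7) gives $e_{k+1}=O(e_k^2)$. □

The conditions on $\rho$ in Theorem 3.4 and Theorem 3.5 (b), (c) cannot be omitted.

**Example 3.6** Let $n=1$, $F(x)=3x/4$, $x^0=2$ and $\varepsilon_k=0$. On $\mathbb R_+$ we have $\Phi(x)=-x/2$ and $\Psi(x)=x^2/8$. The only KKT point of (1) is the R-regular solution $0$, and (S.2) forces $d^k=-x^k/(1+4\rho_k)$.

(i) Take any forcing function with $\rho(x^2/8)=(x+1)/(4(x-1))$ for $x>1$. Then $d^k=-(x^k-1)/2$, so the iterates decrease and stay above $1$. Their limit is not a KKT point.

(ii) Take $\rho(\tau)=1/4$ for $\tau\ne0$, with $\sigma=4/5$ and $\lambda=1/2$. Then $d^k=-x^k/2$ and $t_k=1/2$ for all $k$, so $x^{k+1}=\frac34x^k$. The full step is never accepted, and the convergence is only linear.

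## 4 Concluding Remarks

Both convergence theorems of [12] follow from inequality (6), tested at the current iterate for the global theorem and at the solution for the local one.

Because the exact subproblem solution is never estimated, the local proof needs less than R-regularity. With $z=x^*$, the vector $u=s-x^*$ in (6) lies in the closed cone
$$T:=\{u\mid u_i\ge0\text{ whenever }x_i^*=0\},$$
and so does $x-x^*$ for every $x\ge0$. The lower bounds in (4) are therefore used only for $u\in T$ and $x\ge0$. The compactness argument in Proposition 2.2 (b) supplies these restricted bounds whenever no matrix in $\mathcal H(x^*)$ has a nonzero null vector in $T$. Theorem 3.5 thus holds, with the same proof, at every solution with this property.

This condition is strictly weaker than R-regularity. For $F(x)=(x_1+x_2,\ x_1+x_2)^T$, the solution $x^*=0$ is not R-regular. Yet $u\ge0$ and $u_i>0$ imply $(Hu)_i=a_iu_i+b_i(u_1+u_2)<0$ for every $H\in\mathcal H(0)$, by (2).
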